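\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\g}{\mathfrak g}
\allowdisplaybreaks

\begin{document}
\title{A Pitman--Koopman--Darmois theorem for smooth admissible estimators, with an application to the generalized exponential distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pitman--Koopman--Darmois theorem says that, among regular models, only exponential families have sufficient statistics of fixed dimension. We reach the same conclusion when the statistics are only required to support one admissible estimator. We consider analytic models with common support and smooth losses for the full parameter, under an identifiability condition that extends to the boundary of the parameter space. If a smooth, nondegenerate estimator computed from finitely many summaries is admissible for infinitely many sample sizes, then the model is a possibly curved exponential family. For maximum likelihood, its bias corrections and posterior modes, under a coercivity condition, the order of the family is at most $d(d+3)/2$, where $d$ is the number of parameters. The risk comparisons are exact. For the generalized exponential distribution, all these estimators are inadmissible at every sufficiently large sample size under a class of joint quadratic losses that includes bounded ones.
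\end{abstract}

\section{Introduction}

The generalized exponential (GE) distribution of Gupta and Kundu (1999), with shape $\alpha>0$ and rate $\lambda>0$, has density
\begin{equation}\label{ge}
f(x;\alpha,\lambda)=\alpha\lambda(1-e^{-\lambda x})^{\alpha-1}e^{-\lambda x},\qquad x>0.
\end{equation}
Its parameters are usually fitted by the maximum likelihood estimator (MLE), by posterior simulation, or by the expansion of Lindley (1980); see Kundu and Gupta (2008). Li, Ye and Wang (2023) found in simulations that an objective Bayes estimator beats the MLE in small samples, and that the difference fades as the sample size $n$ grows. Behind this comparison is a question that simulations cannot answer. Can the MLE be improved at all parameter values simultaneously, and if so, would a bias correction or a closed-form approximation to a Bayes estimator remove the defect?

Exact results of this kind have mostly relied on special structure. In normal and other exponential families, admissible estimators are generalized Bayes under suitable conditions; see Sacks (1963), Brown (1971), and Berger and Srinivasan (1978). In location families one can compare with the Pitman estimator, and Kagan, Linnik and Rao (1965) showed in this way that the sample mean is admissible for $n\ge3$ only under normality. For general regular models, the comparisons are asymptotic. Pfanzagl and Wefelmeyer (1978) showed that corrected MLEs form an asymptotically complete class to third order. Ghosh and Sinha (1981) determined which corrections are second-order admissible, Kano (1997) studied higher orders in curved exponential families, and Hartigan (1998) related asymptotic inadmissibility of the MLE to the absence of a prior that reproduces it. Andrews and Mikusheva (2022) proved inadmissibility of the generalized method of moments in a weakly identified limit experiment. These results do not decide admissibility at a finite $n$ in a model such as \eqref{ge}.

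This paper shows that the defect is exact and that no smooth correction by finitely many summaries removes it. We treat analytic models and smooth losses that satisfy a boundary identifiability condition. Outside the possibly curved exponential families, every smooth nondegenerate estimator based on a fixed finite list of summaries is inadmissible for all large $n$. The conclusion of Darmois (1935), Koopman (1936) and Pitman (1936) therefore survives when sufficiency, which concerns all decision problems, is replaced by the admissibility of one estimator in one problem. The main difficulty is that an admissible estimator need only be a limit of Bayes rules, whose priors may be discrete, may change with $n$, and may escape to the boundary. We make no assumption on these priors.

Section \ref{s2} states the general results. Section \ref{s3} describes the improved estimator and an identity that smooth admissible estimators must obey. Section \ref{s4} treats the GE distribution, and Section \ref{s5} discusses the limits of the results. The main proofs are in the Appendix.

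\section{Admissible estimation}\label{s2}

Let $X_1,\dots,X_n$ be independent with density $f(x;\theta)$, where $\theta$ lies in a connected open set $\Theta\subset\R^d$. The sample space $\mathcal X$ is an open subset of $\Z\times\R^p$, $p\ge0$, with the product of counting and Lebesgue measure. Thus the data may be discrete, continuous or mixed. Put $\ell=\log f$. Estimators take values in $\Theta$, and smooth means $C^\infty$.

Let $V$ be the linear span, modulo constants, of the functions $\ell(x;\cdot)-\ell(x';\cdot)$ for $x,x'\in\mathcal X$. We call $\kappa=\dim V$ the \emph{order} of the model. It is finite exactly when the model is a possibly curved exponential family,
\begin{equation}\label{expfam}
\ell(x;\theta)=h(x)+\sum_{i=1}^{\kappa}\tau_i(x)\phi_i(\theta)-c(\theta).
\end{equation}

For a loss $L\ge0$, call $\delta$ \emph{improvable} if there is an estimator $\delta'$ such that
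\[
-\infty<\E_\theta\{L(\theta,\delta')-L(\theta,\delta)\}<0\qquad\text{for every }\theta\in\Theta.
\]
An improvable estimator is inadmissible: $\delta'$ dominates it unless its risk is infinite everywhere, in which case a constant does. Multiplying $L$ by a positive function of $\theta$ affects neither notion, so the conditions below may be checked after such a normalization.

\begin{itemize}
\item[(A1)] The density is positive, $\ell$ is real analytic in $\theta$, and $\ell$ and its $\theta$-derivatives are jointly continuous.
\item[(A2)] The loss is smooth. The vector $\Psi(\theta,a)=-\nabla_aL(\theta,a)$ vanishes exactly when $a=\theta$, and $\nabla_a^2L$ is positive definite there. For each compact $K\subset\Theta$, $\Psi$ and each of its $a$-derivatives are bounded on $\Theta\times K$.
\end{itemize}
Squared error satisfies (A2) after division by $(1+|\theta|^2)^{1/2}$.

The third condition says, informally, that the relative heights of the density at finitely many points reveal the direction in which an estimate should move. For $E=\{x_0,\dots,x_m\}\subset\mathcal X$, define
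\[
y(\theta)=\big(\ell(x_j;\theta)-\ell(x_0;\theta)\big)_{j=1}^m,\qquad
r(y)=\Big(\frac{e^{y_i}}{e^{y_i}+e^{y_j}}\Big)_{0\le i<j\le m},
\]
with $y_0=0$, and put $r_\theta=r(y(\theta))$. Write $y(\theta;x')$ when the points $x_j$ are replaced by $x_j'$. Let $\mathcal B(a)$ be the set of all limits
\[
(s,\psi)=\lim_{k\to\infty}\big(r(y(\theta_k;x^{(k)})),\ \Psi(\theta_k,a)\big),
\]
where $x_j^{(k)}\to x_j$ and $\theta_k$ leaves every compact subset of $\Theta$. We call such an $s$ a \emph{boundary pattern}.

\begin{itemize}
\item[(A3)] For some finite set $E=E_0$, the map $\theta\mapsto r_\theta$ is one-to-one with derivative of rank $d$, and no $r_\theta$ is a boundary pattern. Moreover, for all $a$ and $s$, the convex hull of $\{\psi:(s,\psi)\in\mathcal B(a)\}$ does not contain $0$.
\end{itemize}
These properties pass to every finite $E\supset E_0$, and we consider only such sets.

For example, (A3) holds under squared error in any one-parameter family with monotone likelihood ratio, in the strict sense that $\partial_\theta\{\ell(x_1';\theta)-\ell(x_0';\theta)\}>0$ for all $\theta$ and all $x_0',x_1'$ near two points $x_0,x_1$. Indeed, the patterns from the two ends of $\Theta$ lie on opposite sides of the open interval $\{r_\theta\}$, and the sign of $\psi$ is determined by the end. The logistic location family is an example of infinite order.

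We next describe the estimators. Identify a positive probability vector on $E$ with $\nu=(\nu_1,\dots,\nu_m)$ in the open simplex $\Delta_E\subset\R^m$. Write $\bar\ell_\nu=\ell(x_0;\cdot)+\nu\cdot y$ for the average log-likelihood. A sequence $(\delta_n)$ is \emph{regular on} a nonempty open set $U\subset\Delta_E$ if there are smooth maps $T_n,T:U\to\Theta$ such that:
\begin{itemize}
\item[(R1)] for large $n$, at every sample whose empirical distribution $\nu$ lies in $U$, the estimator $\delta_n$ is continuous and equals $T_n(\nu)$;
\item[(R2)] locally uniformly, $\sqrt n(T_n-T)\to0$ and all derivatives of $T_n$ converge to those of $T$;
\item[(R3)] the derivative $dT$ has rank $d$.
\end{itemize}
The nondegeneracy condition (R3) excludes constants, which can be admissible. Neither consistency nor efficiency is assumed.

We say that $(\delta_n)$ \emph{uses $q$ summaries} if every finite subset of $\mathcal X$ lies in some $E$ for which the sequence is regular on some $U\subset\Delta_E$, with
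\begin{equation}\label{summ}
T_n=g_n\circ S.
\end{equation}
Here $S:U\to\R^q$ is smooth and free of $n$, and $g_n$ is smooth. Typical summaries are sample moments, roots of estimating equations, and derivatives of the average log-likelihood at such roots.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $(\delta_n)$ use $q$ summaries for some finite $q$. If the model is not of the form \eqref{expfam}, then $\delta_n$ is improvable, and hence inadmissible, for all sufficiently large $n$.
\end{theorem}

For the most familiar estimators, many curved exponential families are excluded too. Put $J(\nu)=-\nabla^2\bar\ell_\nu(T(\nu))$. We call $(\delta_n)$ a \emph{corrected plug-in sequence} if the preceding definition holds with \eqref{summ} replaced by
\begin{equation}\label{plug}
T_n=T+n^{-1}b(T,J)+o(n^{-1}),
\end{equation}
where $b$ is smooth and the remainder bound holds locally uniformly, also for first derivatives.

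\begin{theorem}\label{second}
Assume (A1)--(A3). If the order of the model exceeds $d(d+3)/2$, then every corrected plug-in sequence is improvable for all sufficiently large $n$.
\end{theorem}

To apply these theorems to the MLE $\hat\theta$, we add a coercivity condition.
\begin{itemize}
\item[(A4)] For every $\nu\in\Delta_E$, $\int\ell(x;\theta)\,\nu'(dx)\to-\infty$ as $\theta$ leaves the compact subsets of $\Theta$. The convergence is uniform over the distributions $\nu'$ obtained from $\nu$ by splitting its atoms and changing their positions and total weights by sufficiently small amounts.
\end{itemize}

\begin{corollary}\label{cor}
Assume (A1)--(A4). If the order exceeds $d(d+3)/2$, the following estimators are improvable for all large $n$:
\begin{itemize}
\item[(i)] $\hat\theta$ and $\hat\theta+b(\hat\theta)/n$, for any smooth $b$;
\item[(ii)] the root nearest to $\hat\theta$ of $\sum_i\nabla\ell(X_i;\theta)+b(\theta)=0$, for any smooth $b$.
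\end{itemize}
If the order is infinite, the same holds for
\begin{itemize}
\item[(iii)] any finite sum $\hat\theta+\sum_{j\ge1}n^{-j}b_j$, where the $b_j$ are functions of $\hat\theta$ and of finitely many derivatives of the average log-likelihood at $\hat\theta$, smooth wherever the observed information is positive definite.
\end{itemize}
The estimators may be defined arbitrarily where these recipes give no point of $\Theta$.
\end{corollary}

Item (ii) contains the local posterior mode under any smooth positive prior and the estimator of Firth (1993). Item (iii) contains Lindley's approximation and its refinements of every fixed order. Neither theorem can be sharpened.

\begin{proposition}\label{sharp}
Let the loss be squared error.
\begin{itemize}
\item[(a)] Under (A1)--(A4), a model of finite order $\kappa$ has a sequence of admissible estimators that uses $\kappa$ summaries.
\item[(b)] For every $d$, some model of order $d(d+3)/2$ satisfies (A1)--(A3) and has a corrected plug-in sequence that is admissible for every $n$.
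\end{itemize}
\end{proposition}

\section{The count-perturbation method}\label{s3}

Let $(\delta_n)$ be regular on $U$. Take $\nu_n\to\nu\in U$ with $n\nu_n\in\Z^m$, and put
\[
a_n(z)=T_n(\nu_n+z/n).
\]
For $z\in\Z^m$, this is the estimate after a few observations have been moved between the points of $E$. The move multiplies the likelihood by $e^{z\cdot y}$. To control these factors over all of $\Theta$, define
\[
W(y)=\prod_{0\le i<j\le m}\big(2+e^{y_i-y_j}+e^{y_j-y_i}\big).
\]
For an integer $D\ge1$, $W^D$ is a sum of terms $e^{z\cdot y}$ with positive integer coefficients. The exponents $z$ form a finite set $\Lambda_D$, which increases to $\Z^m$ with $D$. In particular, $\sum_{z\in\Lambda_D}e^{z\cdot y}\le W^D$. For small $\eta>0$, let $A_j\subset\mathcal X$ be the ball of radius $\eta$ about $x_j$, and let
\[
\Omega_\eta=\{(\theta,y(\theta;x')):\theta\in\Theta,\ x_j'\in A_j\text{ for all }j\}.
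\]

\begin{lemma}\label{sep}
Assume (A1) and (A2). Fix $D$ and a large $n$. If $\delta_n$ is not improvable, then for all small $\eta,\varepsilon>0$ there is a finitely supported probability $Q$ on $\Omega_\eta$ with
\begin{equation}\label{approx}
\big|\E_Q\{W^{-D}e^{z\cdot y}\,\Psi(\theta,a_n(z))\}\big|\le\varepsilon,\qquad z\in\Lambda_D.
\end{equation}
\end{lemma}

\begin{proof}
We use a finite-dimensional form of the usual separation argument of decision theory. If the conclusion fails, the origin lies outside the closed convex hull of the vectors of integrands in \eqref{approx}. Hence there are $h_z\in\R^d$ with
\[
\sum_{z\in\Lambda_D}e^{z\cdot y}\,h_z\cdot\Psi(\theta,a_n(z))\ge W^D\qquad\text{on }\Omega_\eta,
\]
and this remains true when $\eta$ is decreased.

Let $\mathcal A_z$ be the event that $n\nu_{n,j}+z_j$ observations fall in $A_j$ for $j=1,\dots,m$, and the others in $A_0$. Let $C_z$ be the corresponding multinomial coefficient. Then $P_\theta(\mathcal A_z)=C_zc(\theta)e^{z\cdot y}$, where $c(\theta)>0$ and $y_j=\log\{P_\theta(A_j)/P_\theta(A_0)\}$. The balls are connected and have equal measure, so $(\theta,y)\in\Omega_\eta$ by the mean value theorem. Define
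\begin{equation}\label{improve}
\delta'=\delta_n+\sigma\sum_{z\in\Lambda_D}C_z^{-1}h_z\mathbf 1_{\mathcal A_z}.
\end{equation}
By (R1), $\delta_n\to a_n(z)$ uniformly on $\mathcal A_z$ as $\eta\to0$. By (A2) and Taylor's formula,
\[
\E_\theta\{L(\theta,\delta')-L(\theta,\delta_n)\}
=\sigma c(\theta)\sum_{z\in\Lambda_D}e^{z\cdot y}\{-h_z\cdot\Psi(\theta,a_n(z))+o(1)\}
\]
as $\sigma,\eta\downarrow0$, uniformly in $\theta$. For small $\sigma$ and $\eta$, this is at most $-\sigma c(\theta)W^D/2$ for every $\theta$. Thus $\delta_n$ is improvable.
\end{proof}

Up to the weight $W^{-D}$, the measure $Q$ acts as a posterior distribution. Nothing is known about the prior behind it, but the equations \eqref{approx} force it to have asymptotically normal moments. This leads to the following identity, in which $\ell_w=w\cdot y(\cdot)$ for $w\in\R^m$.

\begin{theorem}\label{key}
Assume (A1)--(A3). Let $(\delta_n)$ be regular on $U$ and not improvable for $n$ in an infinite set $\mathcal N$. Then there is a smooth positive definite matrix function $\Sigma$ on $U$ with the following property.

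Let $k\ge1$, let $\nu_n\to\nu\in U$ with $n\nu_n\in\Z^m$, and let $w_n\to w$. Suppose that the derivatives of $\ell_{w_n}$ of orders $1,\dots,k-1$ vanish at $T(\nu_n)$. If $v$ is the term of degree $k$ in the Taylor series of $\ell_w$ at $T(\nu)$, then along $\mathcal N$,
\begin{equation}\label{identity}
n^{(k-1)/2}\,dT_n(\nu_n)w_n\longrightarrow\E\{Zv(Z)\},\qquad Z\sim N(0,\Sigma(\nu)).
\end{equation}
In particular, the case $k=1$ gives
\begin{equation}\label{first}
dT(\nu)w=\Sigma(\nu)\nabla\ell_w(T(\nu))\qquad\text{for all }w.
\end{equation}
\end{theorem}

Thus a regular admissible sequence must respond to odd derivatives of the log-likelihood of arbitrarily high order. The proof of Theorem \ref{main} shows that finitely many summaries cannot do so in a model of infinite order.

\section{An application to the GE distribution}\label{s4}

For $\theta=(\alpha,\lambda)$ in \eqref{ge}, consider the losses
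\begin{equation}\label{geloss}
L(\theta,a)=\{\varphi_1(a_1)-\varphi_1(\alpha)\}^2+\{\varphi_2(a_2)-\varphi_2(\lambda)\}^2,
\end{equation}
where $\varphi_1,\varphi_2$ are smooth positive functions with positive derivatives. The choice $\varphi_i(s)=s$ gives squared error. With $\varphi_i(s)=s/(1+s)$, all risks are finite.

\begin{theorem}\label{gethm}
The GE family has infinite order and satisfies (A1)--(A4) for every loss \eqref{geloss}, after normalization. Hence every sequence that uses finitely many summaries, every corrected plug-in sequence, and every estimator in Corollary \ref{cor} is improvable for all sufficiently large $n$.

In addition, $\E_\theta\hat\alpha^s=\infty$ for all $n\ge2$, $s>0$ and $\theta$.
\end{theorem}

The last statement is the reason for including bounded losses. It shows that the bias and mean squared error of $\hat\alpha$, which Li, Ye and Wang (2023) estimate by simulation, are infinite. The first part shows that the MLE remains inadmissible when this tail effect is removed from the loss.

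\section{Concluding remarks}\label{s5}

Under (A1)--(A4) and squared error, a sequence of admissible estimators that uses finitely many summaries exists if and only if the model is a possibly curved exponential family. For the GE distribution this gives a decision-theoretic reason to integrate over the posterior. A posterior mean under a proper prior with finite Bayes risk is admissible, whereas its Lindley approximation of any fixed order is inadmissible for large $n$.

The results have limits. The threshold on $n$ depends on the model and the estimator, and is not explicit. The gain from \eqref{improve} may be very small, and we do not claim that the estimator of Li, Ye and Wang dominates the MLE. The loss must involve the whole parameter. Finally, (A3) is a real restriction: it fails for the Cauchy location family under squared error, because the two ends of the parameter space give the same pattern.

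\section{Appendix}

\subsection*{Proof of Theorem \ref{key}}

We first construct a polynomial test function that works on the whole parameter space.

\begin{lemma}\label{coercive}
For each $t\in\Theta$ there are a closed ball $B\subset\Theta$ centered at $t$, constants $c,\eta>0$, and an $\R^d$-valued polynomial $G$ with $G(s,s)=0$, such that for all $a$ near $t$,
\[
G(r(y),r_a)\cdot\Psi(\theta,a)\ge c|r(y)-r_a|^2,\qquad |r(y)-r_a|\ge c\min(1,|\theta-a|).
\]
These inequalities hold if $\theta\in B$ and $y=y(\theta)$, and also if $\theta\notin B$ and $(\theta,y)\in\Omega_\eta$.
\end{lemma}

\begin{proof}
Put $H=\nabla_a^2L(t,t)$. Since $\Psi(a,a)=0$, we have $\partial_\theta\Psi(t,t)=H$. Let $A_*$ be a left inverse of the derivative of $r_\theta$ at $t$. If $B$ is small, then for $\theta,a\in B$ the distances $|r_\theta-r_a|$ and $|\theta-a|$ are comparable, and
\[
A_*(r_\theta-r_a)\cdot\Psi(\theta,a)\ge c_1|r_\theta-r_a|^2
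\]
for some $c_1>0$.

Let $\bar\Gamma$ be the union of $\mathcal B(t)$ and $\{(r_\theta,\Psi(\theta,t)):\theta\in\Theta\}$. Define $\Gamma$ in the same way, omitting the interior points $\theta$ of $B$. Both sets are bounded, and they are closed by a diagonal argument. By (A3), the first coordinates $s$ of points of $\Gamma$ are bounded away from $r_t$.

For each such $s$, the fiber $\{\psi:(s,\psi)\in\bar\Gamma\}$ is either a single nonzero vector or a fiber of $\mathcal B(t)$. Some vector therefore has positive inner product with the entire fiber, and by compactness with all nearby fibers. Combine finitely many of these vectors with nonnegative bump functions. For any prescribed $M$, this gives a continuous map $g$ with $g(s)\cdot\psi\ge0$ on $\bar\Gamma$ and $g(s)\cdot\psi\ge M+2$ on $\Gamma$. By the Weierstrass theorem, there is a polynomial $G_1$ with $G_1(s)\cdot\psi\ge-c_1/4$ on $\bar\Gamma$ and $G_1(s)\cdot\psi\ge M+1$ on $\Gamma$. Set
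\[
G(s,s')=A_*(s-s')+|s-s'|^2G_1(s).
\]
For $\theta\in B$ and $a$ near $t$, we have $G_1(r_\theta)\cdot\Psi(\theta,a)\ge-c_1/2$, and the claims follow. For $\theta\notin B$, the pairs $(r(y),\Psi(\theta,a))$ approach $\Gamma$ uniformly as $\eta\to0$ and $a\to t$, because all their limit points lie in $\Gamma$. Thus $|r(y)-r_a|$ is bounded below by a constant free of $M$, and $G_1\cdot\Psi\ge M$. The contribution of $A_*$ is bounded, so a large $M$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
Put $t=T(\nu)$, $a_n=a_n(0)$ and $N=k+2$. Take $B$, $G$ and $H$ from Lemma \ref{coercive} and its proof. Fix $D$ large enough for the test functions below; it depends only on $G$, $k$ and $m$. All limits are along $\mathcal N$.

Apply Lemma \ref{sep} with $\eta$ and $\varepsilon$ very small, depending on $n$. At the support points with $\theta\in B$, replace $y$ by $y(\theta)$. By uniform continuity on $B$, the resulting measure $Q$ can be made to satisfy \eqref{approx} with bound $e^{-n}$. Lemma \ref{coercive} applies at all its support points.

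By (A2) and (R2), Taylor expansion in $z$ gives
\[
\Psi(\theta,a_n(z))=\sum_{|\gamma|<N}\psi_\gamma(\theta)z^\gamma+O(n^{-N}),\qquad \psi_\gamma=O(n^{-|\gamma|}),
\]
uniformly in $\theta\in\Theta$ and $z\in\Lambda_D$. Let $\mathcal F_D$ be the span of $e^{z\cdot y}$, $z\in\Lambda_D$. Since $\partial^\gamma e^{z\cdot y}=z^\gamma e^{z\cdot y}$, every $F\in\mathcal F_D$ with coefficients bounded in $n$ satisfies
\begin{equation}\label{master}
\sum_{|\gamma|<N}\E_Q\{W^{-D}\psi_\gamma\,\partial^\gamma F\}=O(n^{-N}).
\end{equation}

\emph{Step 1: concentration.} Put $\rho=|r(y)-r_{a_n}|$. Multiplying $r_{ij}$ by the corresponding factor of $W$ gives $1+e^{y_i-y_j}$. Hence $W^D$ times any polynomial in $r$ of degree at most $D$ belongs to $\mathcal F_D$. For $0\le l<N$, we may therefore take
\[
F=W^D\rho^{2l}G^{(i)}(r,r_{a_n}),
\]
where $G^{(i)}$ is the $i$th component of $G$. The $y$-derivatives of $r$ and of $\log W$ are polynomials in $r$, and $\rho^{2l}G^{(i)}$ vanishes to order at least $2l+1$ at $r_{a_n}$. Thus $W^{-D}\partial^\gamma F=O(\rho^{(2l+1-|\gamma|)_+})$. Take the $i$th component of \eqref{master}, sum over $i$, and apply Lemma \ref{coercive} to the term $\gamma=0$. This gives
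\[
c\,\E_Q\rho^{2l+2}\le C\sum_{j=1}^{N-1}n^{-j}\,\E_Q\rho^{(2l+1-j)_+}+O(n^{-N}).
\]
Induction on $l$, with H\"older's inequality for the intermediate moments, yields $\E_Q\rho^j=O(n^{-j/2})$ for $j\le2N$. In particular, $Q(\theta\notin B)=O(n^{-N})$.

Let $\E_n$ denote expectation under the probability proportional to $W^{-D}\mathbf 1_B\,dQ$. Its normalizing constant is bounded away from zero. With $u=\theta-a_n$, we obtain
\begin{equation}\label{moments}
\E_n|u|^j=O(n^{-j/2}),\qquad j\le2N.
\end{equation}

\emph{Step 2: polynomial test functions.} Put $Y=y-y(a_n)$, and let $P$ be a polynomial of degree at most $k$ with bounded coefficients. In $P(Y)$, replace each $Y_j$ by
\[
\sum_{i=1}^{2N-1}\frac{(-1)^{i-1}}{i}(e^{Y_j}-1)^i=Y_j+O(Y_j^{2N}).
\]
The result is an $F\in\mathcal F_D$ with $\partial^\gamma F=\partial^\gamma P(Y)+O(|u|^{2N-|\gamma|})$ on $B$. Off $B$, the function $W^{-D}\partial^\gamma F$ is bounded. From \eqref{master} and Step 1,
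\begin{equation}\label{local}
\sum_{|\gamma|\le k}\E_n\{\psi_\gamma\,\partial^\gamma P(Y)\}=O(n^{-N}).
\end{equation}

\emph{Step 3: normal moments.} Let $A=(dy^\top dy)^{-1}dy^\top$, evaluated at $t$, and define $\Sigma=dT(\nu)A^\top$. This is smooth in $\nu$. With $\epsilon=|a_n-t|+|u|$, we have on $B$
\[
AY=u+O(\epsilon|u|),\qquad \psi_0=Hu+O(\epsilon|u|).
\]
The matrix with columns $\psi_\gamma$, $|\gamma|=1$, equals $-n^{-1}\{H+O(\epsilon)\}\,dT_n(\nu_n)$.

For a monomial $M$ of degree $l\le k$, take $P(Y)=M(AY)$ in \eqref{local} and multiply by $n^{(l+1)/2}H^{-1}$. By \eqref{moments}, the terms with $2\le|\gamma|\le l$ are $O(n^{(1-|\gamma|)/2})$, and those with $|\gamma|>l$ vanish. With $\tilde u=\sqrt n\,u$, we get
\[
\E_n\{\tilde uM(\tilde u)\}=\Sigma\,\E_n\nabla M(\tilde u)+o(1).
\]
For $l=1$, this shows that $\Sigma=\lim\E_n\tilde u\tilde u^\top$ is symmetric and nonnegative definite. Apart from the $o(1)$, the display is the normal integration by parts formula (Stein, 1981), which determines moments recursively. The moments of $\tilde u$ of order at most $k+1$ therefore converge to those of $Z\sim N(0,\Sigma)$.

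\emph{Step 4: the identity.} Take $P(Y)=w_n\cdot Y=\ell_{w_n}(\theta)-\ell_{w_n}(a_n)$. Expand $\ell_{w_n}$ at $T(\nu_n)$ and use $a_n-T(\nu_n)=o(n^{-1/2})$. Uniformly on $B$,
\[
n^{k/2}P(Y)=v(\tilde u)+o(1)(1+|\tilde u|^{k+1}).
\]
Since $P$ is linear in $Y$, multiplying \eqref{local} by $n^{(k+1)/2}$ gives
\[
\{H+o(1)\}\,n^{(k-1)/2}dT_n(\nu_n)w_n=H\,\E\{Zv(Z)\}+o(1).
\]
This proves \eqref{identity}, and hence \eqref{first}. Finally, \eqref{first} and (R3) show that $\Sigma$ is nonsingular.
\end{proof}

\subsection*{Proofs of Theorems \ref{main} and \ref{second}}

Two further lemmas are needed. The first describes how $\Sigma$ varies while the estimate stays fixed.

\begin{lemma}\label{fiber}
Suppose \eqref{first} holds on $U$. Let $T(\nu)=t$ and $\nabla\ell_w(t)=0$. Then $T(\nu+sw)=t$ for small $s$, and at $\nu$,
\[
\partial_w\Sigma=\Sigma\,\nabla^2\ell_w(t)\,\Sigma.
\]
\end{lemma}

\begin{proof}
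The curve $\theta(s)=T(\nu+sw)$ solves $\dot\theta=\Sigma(\nu+sw)\nabla\ell_w(\theta)$. So does the constant $t$, which proves the first claim. Computing $\partial_w\partial_{w'}T$ from \eqref{first} in the two possible orders gives
\[
(\partial_w\Sigma)\nabla\ell_{w'}(t)=\Sigma\,\nabla^2\ell_w(t)\,\Sigma\,\nabla\ell_{w'}(t).
\]
The vectors $\nabla\ell_{w'}(t)$ span $\R^d$ by (A3).
\end{proof}

For $F\in V$, let $j_t^kF$ be the list of its derivatives of orders $1,\dots,k$ at $t$. Let $\g_k(t)$ be the space of degree-$k$ Taylor terms at $t$ of those $F\in V$ with $j_t^{k-1}F=0$. Call $t$ \emph{generic} if, for every $k$, the rank of $j_t^k$ on $V$ takes its largest value over $\Theta$. A nonzero analytic minor vanishes only on a null set, so almost every $t$ is generic. The next lemma adapts the classical criterion for a system of differential equations to be of finite type; see Spencer (1969).

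\begin{lemma}\label{symbol}
Let $t$ be generic. Then $\partial_i\g_{k+1}(t)\subset\g_k(t)$ for all $i$ and all $k\ge1$. If $\dim V=\infty$, there is a nonzero $\xi\in\mathbb C^d$ such that, for every $k\ge1$, the real and imaginary parts of $u\mapsto(\xi^\top u)^k$ belong to $\g_k(t)$.
\end{lemma}

\begin{proof}
Let $j_t^kF=0$, and choose $F_l\in V$ such that the $j_t^kF_l$ form a basis of $j_t^kV$. Because the rank is maximal, $j_\theta^kF=\sum_lc_l(\theta)j_\theta^kF_l$ for $\theta$ near $t$, where the $c_l$ are smooth and vanish at $t$. Differentiation gives
\[
j_t^k(\partial_iF)=j_t^k\Big(\sum_l\partial_ic_l(t)F_l\Big).
\]
The sum on the right lies in $V$, which proves the inclusion.

Let $I_k$ consist of the complex homogeneous polynomials $P$ of degree $k$ for which $P(\partial)$ annihilates $\g_k(t)$. By the inclusion, $I=\bigoplus_{k\ge1}I_k$ is an ideal. If its only common zero were $0$, Hilbert's Nullstellensatz would give $\g_k(t)=0$ for all large $k$. By analyticity, a finite jet would then determine each element of $V$, so that $\dim V<\infty$. Hence $I$ has a common zero $\xi\ne0$. For $P\in I_k$, we have $P(\partial)(\xi^\top u)^k=k!P(\xi)=0$. By duality, $(\xi^\top u)^k$ lies in the complexification of $\g_k(t)$.
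\end{proof}

For any $K$, finitely many points of $\mathcal X$ suffice to attain the maximal rank of $j_t^K$ at some $t$. If $E$ contains these points, analyticity gives
\begin{equation}\label{span}
\{j_t^K\ell_w:w\in\R^m\}=j_t^KV
\end{equation}
for almost every $t$.

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $\dim V=\infty$ and that $\delta_n$ is not improvable for infinitely many $n$. Put $K=2q+1$. Choose $E$ and $U$ such that \eqref{summ} holds, and \eqref{span} holds almost everywhere. Rank is lower semicontinuous, so after shrinking $U$ we may assume that each of the linear maps
\begin{equation}\label{ranks}
w\longmapsto\big(dS(\nu)w,\ j_{T(\nu)}^{k-1}\ell_w\big),\qquad 1\le k\le K,
\end{equation}
has constant rank on $U$. By (R3), $T(U)$ is open. It therefore contains a generic point $t=T(\nu)$ that satisfies \eqref{span}. Take $\xi$ from Lemma \ref{symbol}.

We may assume that $\xi^\top\Sigma(\nu)\xi\ne0$. To see this, use Lemma \ref{symbol} and \eqref{span} to find real $w',w''$ with
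\[
\nabla\ell_{w'}(t)=\nabla\ell_{w''}(t)=0,\qquad
\nabla^2\ell_{w'}(t)+\mathrm i\nabla^2\ell_{w''}(t)=\bar\xi\bar\xi^\top.
\]
By Lemma \ref{fiber},
\[
(\partial_{w'}+\mathrm i\partial_{w''})(\xi^\top\Sigma\xi)=(\xi^\top\Sigma\bar\xi)^2>0.
\]
If necessary, a small move along $w'$ or $w''$ thus makes $\xi^\top\Sigma\xi$ nonzero without changing $t$.

For odd $k$, normal integration by parts now gives
\[
\E\{Z(\xi^\top Z)^k\}=k!!\,(\xi^\top\Sigma\xi)^{(k-1)/2}\,\Sigma\xi\ne0.
\]
Taking a real or an imaginary part, we find for each $k=1,3,\dots,2q+1$ a vector $w^{(k)}$ with $j_t^{k-1}\ell_{w^{(k)}}=0$, whose degree-$k$ Taylor term $v_k$ satisfies $\E\{Zv_k(Z)\}\ne0$. There are $q+1$ of these vectors. Hence some combination $w=\sum_kc_kw^{(k)}$, with coefficients not all zero, satisfies $dS(\nu)w=0$.

Let $k$ be the least index with $c_k\ne0$. Then $w$ lies in the kernel of \eqref{ranks}, and $\ell_w$ has degree-$k$ term $c_kv_k$. Take $\nu_n\to\nu$ with $n\nu_n\in\Z^m$. By constancy of rank, there are $w_n\to w$ in the corresponding kernels at $\nu_n$. Equation \eqref{summ} gives $dT_n(\nu_n)w_n=0$, whereas the limit in \eqref{identity} is $c_k\E\{Zv_k(Z)\}\ne0$. This is a contradiction.
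\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Suppose that $\delta_n$ is not improvable for infinitely many $n$. Choose $E$ and $U$ for which \eqref{plug} holds, together with a generic $t\in T(U)$ that satisfies \eqref{span} for $K=3$. Let $v\in\g_3(t)$, and realize it as the cubic term of some $\ell_w$ with $j_t^2\ell_w=0$.

Fix any $\nu\in U$ with $T(\nu)=t$, and take $\nu_n\to\nu$ as before. The rank of $w\mapsto j_\theta^2\ell_w$ is constant near $t$, so there are $w_n\to w$ with $j_{T(\nu_n)}^2\ell_{w_n}=0$. By \eqref{first}, $dT(\nu_n)w_n=0$, and then $dJ(\nu_n)w_n=0$ by the chain rule. Thus \eqref{plug} gives $n\,dT_n(\nu_n)w_n\to0$. By \eqref{identity}, $\Sigma\,\E\nabla v(Z)=\E\{Zv(Z)\}=0$. In terms of the constant symmetric matrices $B_i=\nabla^2\partial_iv$, this reads
\[
\operatorname{tr}\{\Sigma(\nu)B_i\}=0\qquad\text{whenever }T(\nu)=t.
\]
By Lemma \ref{symbol} and \eqref{span}, some $w'$ has $\nabla\ell_{w'}(t)=0$ and $\nabla^2\ell_{w'}(t)=B_i$. Differentiate the last display along $w'$, using Lemma \ref{fiber}. This gives $\operatorname{tr}(\Sigma B_i\Sigma B_i)=0$, so $B_i=0$.

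Therefore $\g_3(t)=0$, and Lemma \ref{symbol} gives $\g_k(t)=0$ for all $k\ge3$. By analyticity, $j_t^2$ is one-to-one on $V$. Hence $\dim V\le d+d(d+1)/2$.
\end{proof}

\subsection*{Proofs of Corollary \ref{cor} and Proposition \ref{sharp}}

\begin{proof}[Proof of Corollary \ref{cor}]
Fix $E\supset E_0$. By (A4), $\max_\theta\bar\ell_\nu(\theta)$ is attained. It is convex in $\nu$, and $y(\theta)$ is a subgradient for every maximizer $\theta$. Since $y$ is one-to-one, the maximizer is unique for almost every $\nu$. The $\nu$-derivative of $\nabla\bar\ell_\nu(\theta)$ has rank $d$. By the parametric form of Sard's theorem, all critical points of $\bar\ell_\nu$ are thus nondegenerate for almost every $\nu$.

Choose $\nu_0$ with both properties. By (A4) and the implicit function theorem, the maximizer remains unique and nondegenerate, and varies continuously, under the perturbations in (A4). On a neighborhood $U$ of $\nu_0$, it is a smooth function $T(\nu)$, and $dT=J^{-1}dy^\top$ has rank $d$.

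It follows that the estimators in (i) are corrected plug-in sequences. Those in (iii) use finitely many summaries, namely $T$ and the required derivatives of $\bar\ell_\nu$ at $T$. In (ii), for large $n$ there is exactly one root in a fixed neighborhood of $T(\nu_0)$. It varies continuously with the sample, is smooth in $(\nu,1/n)$, and equals $T+n^{-1}J^{-1}b(T)+O(n^{-2})$. Theorems \ref{main} and \ref{second} now apply.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
(a) Take $\nu_0\in\Delta_{E_0}$ as in the preceding proof, and use the uniform prior on a closed ball in $\Theta$ centered at $T(\nu_0)$. The posterior mean is the unique Bayes estimator and has finite Bayes risk, so it is admissible. By \eqref{expfam}, it equals $g_n(S)$, where $S$ is the sample mean of $\tau$.

For $S$ near its value at $\nu_0$, the log-likelihood on the ball has a unique maximizer $g(S)$, which is interior and nondegenerate. The Morse lemma with parameters turns the numerator and denominator of $g_n$ into Gaussian integrals with amplitudes smooth in $S$, up to a common factor and exponentially small terms. Hence $g_n=g+O(n^{-1})$ with all derivatives. For any $E\supset E_0$, the sequence is therefore regular on the set of $\nu\in\Delta_E$ close to $\nu_0$.

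(b) Let $e_1,\dots,e_d$ be the coordinate vectors. Observe $(C,R)$, where $C$ is uniform on the vectors $e_i$ and $e_i+e_j$, $i<j$, and $R\mid C\sim N(C^\top\theta,1)$. Here $V$ consists of all polynomials of degree at most two, modulo constants. Take $E_0=\{(e_i,0),(e_i,1):i\le d\}$. The log-likelihood ratio of the $i$th pair is $\theta_i-1/2$, and a boundary pattern determines the limit of every $\theta_i$ in $[-\infty,\infty]$. The vector of signs of the infinite limits, with zeros elsewhere, has positive inner product with every associated $\psi$. Thus (A3) holds.

Under the prior $N(0,I)$, the posterior mean is admissible. With $T$ the least squares estimator, it equals $(J+I/n)^{-1}JT=T-n^{-1}J^{-1}T+O(n^{-2})$ on every $\Delta_E$, as required.
\end{proof}

\subsection*{Proof of Theorem \ref{gethm}}

\begin{proof}
Condition (A1) is clear. Put $\varphi(\theta)=(\varphi_1(\alpha),\varphi_2(\lambda))$ and divide the loss by $1+|\varphi(\theta)|$. Then
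\[
\Psi(\theta,a)=2\,d\varphi(a)\,\frac{\varphi(\theta)-\varphi(a)}{1+|\varphi(\theta)|},
\]
and (A2) follows. For $0<x<1$, the function $\partial_\alpha\{\ell(x;\theta)-\ell(1;\theta)\}$ is asymptotic to $-e^{-\lambda x}$ as $\lambda\to\infty$. These functions are linearly independent, so the order is infinite.

\emph{Condition (A3).} Take any five points $x_0<\dots<x_4$. We have
\[
\partial_x\ell=\beta(x)-\lambda,\qquad \beta(x)=\frac{(\alpha-1)\lambda}{e^{\lambda x}-1}.
\]
Setting $\beta(x)=(\alpha-1)/x$ at $\lambda=0$ extends $y(\theta;x')$ continuously to $\theta\in[0,\infty)^2$. We use the standard fact that a nonzero sum $\sum_ip_i(x)e^{c_ix}$, with real polynomials $p_i$ and distinct real $c_i$, has fewer than $\sum_i(1+\deg p_i)$ real zeros.

Suppose that two points of the closed quadrant have the same $y$. By Rolle's theorem, the difference of their functions $\partial_x\ell$ has four zeros. After clearing denominators, this difference is a combination of $1,e^{\lambda x},e^{\lambda'x},e^{(\lambda+\lambda')x}$. If just one rate is positive, it is instead a combination of $1,x,e^{\lambda x},xe^{\lambda x}$, and if both are zero it is constant. In every case it vanishes identically. Letting $x\to\infty$ and $x\to0$ shows that the two points coincide.

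Similarly, if $dy(\theta)c=0$ at an interior point, then $(c_1\partial_\alpha+c_2\partial_\lambda)\partial_x\ell$ has four zeros. Its product with $(e^{\lambda x}-1)^2$ is a combination of $1,e^{\lambda x},xe^{\lambda x},e^{2\lambda x}$, and so vanishes identically. The last coefficient is $-c_2$, so $c_2=0$ and then $c_1=0$. Hence $dy$ has rank two.

Next, if $y(\theta;x')$ is bounded with $x'$ near $(x_0,\dots,x_4)$, then $\theta$ is bounded. By the mean value theorem, $\beta(s_i)-\lambda$ is bounded at some $s_1\in(x_0',x_1')$ and $s_2\in(x_2',x_3')$. If $\alpha\le1$, then $\beta\le0$ and $\lambda$ is bounded. If $\alpha>1$, then $x\beta(x)$ decreases, so
\[
\beta(s_1)-\beta(s_2)\ge(s_2/s_1-1)\beta(s_2).
\]
This bounds $\beta(s_2)$, then $\lambda$, and then $\alpha$.

A boundary pattern with all coordinates in $(0,1)$ therefore comes from a unique finite point on one of the axes. It differs from every $r_\theta$, and its fiber is a single nonzero vector. Any other boundary pattern comes only from sequences with $\alpha+\lambda\to\infty$. If $\alpha\to\infty$ with $\lambda$ bounded, then $\partial_x\ell\to\infty$ locally uniformly. If $\lambda\to\infty$ with $\alpha$ bounded, then $\partial_x\ell\to-\infty$. These two cases give different patterns. Consequently, for a given pattern, one fixed coordinate $\theta_i$ tends to infinity along all sequences that produce it. Let $j$ be the other index. For small $\epsilon,c>0$ and all $\theta$ with $\theta_i\ge a_i+1$,
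\[
\varphi_i(\theta_i)-\varphi_i(a_i)+\epsilon\{\varphi_j(\theta_j)-\varphi_j(a_j)\}\ge c\,(1+|\varphi(\theta)|).
\]
A linear functional thus separates the fiber from $0$, and (A3) follows.

\emph{Condition (A4).} Put $\omega(x)=-\alpha\log(1-e^{-\lambda x})$ and $h=-\partial_x\log\omega$. The inequalities $e^{-s}\le-\log(1-e^{-s})\le(e^s-1)^{-1}$ give
\begin{equation}\label{bounds}
f=h\,\omega e^{-\omega},\qquad \lambda\le h(x)\le\lambda+1/x.
\end{equation}
Hence $\ell\le\log(\lambda+1/x)-|\log\omega|$, while $\log\omega(x)-\log\omega(x')\ge\lambda(x'-x)$ for $x<x'$. The distributions in (A4) put mass bounded below near two distinct points. Their average log-likelihood is therefore at most $\log(\lambda+C)-c\lambda$, which handles $\lambda\to\infty$. If $\lambda$ stays bounded while $\theta$ leaves the compact sets, then along subsequences either $\alpha\to0$, so that $f\le\alpha/x\to0$, or $\omega\to\infty$, so that $f\to0$ by \eqref{bounds}. Both limits are locally uniform in $x$. This proves (A4), and the claims of improvability follow from Section \ref{s2}.

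\emph{Moments of $\hat\alpha$.} The same bounds show that the MLE exists when the observations are not all equal. For $0<\epsilon<1$, the event that $1\le X_1\le2$ and $X_1\le X_i\le X_1+\epsilon$ for all $i$ has probability at least $c\epsilon^{n-1}$. On this event, evaluate the likelihood at $\lambda=1/\epsilon$ and the $\alpha$ for which $\omega(X_1)=1$. By \eqref{bounds}, each factor is at least $e^{-3}/\epsilon$. At the MLE, each factor is at most $\hat\lambda+1$. Thus $\hat\lambda\ge e^{-3}/\epsilon-1$, and the likelihood equation for $\alpha$ gives
\[
\hat\alpha=\frac{n}{-\sum_i\log(1-e^{-\hat\lambda X_i})}\ge e^{\hat\lambda}-1.
\]
Letting $\epsilon\to0$ shows that $\E_\theta\hat\alpha^s=\infty$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, I. and Mikusheva, A. (2022). GMM is inadmissible under weak identification. arXiv:2204.12462.
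\item Berger, J. O. and Srinivasan, C. (1978). Generalized Bayes estimators in multivariate problems. \emph{Ann. Statist.} 6, 783--801.
\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\item Darmois, G. (1935). Sur les lois de probabilit\'e \`a estimation exhaustive. \emph{C. R. Acad. Sci. Paris} 200, 1265--1266.
\item Firth, D. (1993). Bias reduction of maximum likelihood estimates. \emph{Biometrika} 80, 27--38.
\item Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. \emph{Ann. Statist.} 9, 1334--1338.
\item Gupta, R. D. and Kundu, D. (1999). Generalized exponential distributions. \emph{Aust. N. Z. J. Stat.} 41, 173--188.
\item Hartigan, J. A. (1998). The maximum likelihood prior. \emph{Ann. Statist.} 26, 2083--2103.
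\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average. \emph{Sankhy\=a A} 27, 405--406.
\item Kano, Y. (1997). Beyond third-order efficiency. \emph{Sankhy\=a A} 59, 179--197.
\item Koopman, B. O. (1936). On distributions admitting a sufficient statistic. \emph{Trans. Amer. Math. Soc.} 39, 399--409.
\item Kundu, D. and Gupta, R. D. (2008). Generalized exponential distribution: Bayesian estimations. \emph{Comput. Statist. Data Anal.} 52, 1873--1883.
\item Li, A., Ye, K. and Wang, M. (2023). Objective Bayesian analysis for the generalized exponential distribution. arXiv:2309.13432.
\item Lindley, D. V. (1980). Approximate Bayesian methods. \emph{Trabajos Estad\'ist. Investigaci\'on Oper.} 31, 223--245.
\item Pfanzagl, J. and Wefelmeyer, W. (1978). A third-order optimum property of the maximum likelihood estimator. \emph{J. Multivariate Anal.} 8, 1--29.
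\item Pitman, E. J. G. (1936). Sufficient statistics and intrinsic accuracy. \emph{Proc. Cambridge Philos. Soc.} 32, 567--579.
\item Sacks, J. (1963). Generalized Bayes solutions in estimation problems. \emph{Ann. Math. Statist.} 34, 751--768.
\item Spencer, D. C. (1969). Overdetermined systems of linear partial differential equations. \emph{Bull. Amer. Math. Soc.} 75, 179--239.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\end{list}}

\end{document}
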